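# The exponents $x$ and $\nu$ of the $m$-component spin glass on a Bethe lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ground states of the $m$-component vector spin glass on a random regular graph of fixed connectivity $k+1\ge3$. The couplings are independent and symmetric, have exponential tails, and lie in $[-t,t]$ with probability $O(t)$. This includes the Gaussian and $\pm J$ models. We prove that, in the thermodynamic limit, the ground state energy per spin and component exceeds its $m=\infty$ value by $m^{-1+o(1)}$. We also prove that at $m=\infty$ the integrated eigenvalue density of the inverse susceptibility matrix is $\lambda^{3/2+o(1)}$ as $\lambda\to0$. Thus $x=1$ and $\nu=1/2$ for every such connectivity, contrary to earlier numerical estimates.

## I. Introduction

The vector spin glass with many components is replica symmetric in mean field theory [1], yet its ground state is nontrivial. The $N$ spins condense into a subspace of dimension $n_0\sim N^\mu$ [2,3]. Braun and Aspelmeier [4] described this generalized Bose-Einstein condensation by three further exponents. The ground state energy approaches its limit as $m^{-x}$ at $N=\infty$ and as $N^{-y}$ at $m=\infty$, and the eigenvalue density of the inverse susceptibility matrix vanishes as $\lambda^\nu$. They proposed the scaling laws
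$$\mu=\frac1{x(\nu+1)+1},\qquad y=\mu x. \tag{1}$$
On Bethe lattices of connectivity $4,6,8$ they measured $\nu=0.168,\,0.217,\,0.234$ and inferred $x=1.57,\,1.45,\,1.34$. The fully connected model has $\nu=1/2$ and $x=1$. This suggested a separate universality class for each connectivity.

Much is now known for dense couplings. A Gaussian comparison gives the energy gap of order $1/m$ [5], and the condensation has been determined for orthogonally invariant ensembles [6]. These arguments use Gaussian or rotational structure of the whole coupling matrix. For sparse graphs, the leading $m=\infty$ energy is known on unweighted random regular graphs [7] and on random lifts [8], and there are approximate cavity solutions [4,9]. Random projection gives $x\ge1$ on any graph [7,10], which is compatible with the numerical values.

In this work we prove $x=1$ and $\nu=1/2$ for all $k\ge2$ and a class of couplings containing both distributions of Ref. [4]. The main step is to show that, in any state of very low energy, the cavity fields entering a site are nearly independent. Independent fields in $m$ dimensions have scalar products of order at least $m^{-1/2}$. Spins of fixed length force a combination of these products to vanish.

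The closest earlier result of this kind is the theorem of Backhausz and Szegedy that almost eigenvectors of random regular graphs are Gaussian [11]; see Ref. [12] for other trees and Ref. [13] for fourth-moment estimates. Here we need accuracy better than $m^{-1/2}$ for all $m$ components jointly, on a disordered tree.

The paper is organized as follows. Sec. II states the results. Sec. III solves the $m=\infty$ problem on the tree, and Sec. IV determines $\nu$. Secs. V and VI study the cavity fields of a low-energy state, and Sec. VII determines $x$. We return to Eq. (1) in Sec. VIII.

## II. Model

The lattice is a uniformly random $d$-regular graph on $N$ sites, with $d=k+1\ge3$. Its bonds carry independent couplings from a fixed symmetric distribution with
$$\mathbb P(|J|\le t)\le Ct,\qquad \mathbb P(|J|\ge t)\le Ce^{-ct}\qquad(t>0). \tag{2}$$
The Hamiltonian is $H=-\sum_{\{i,j\}}J_{ij}\vec s_i\cdot\vec s_j$ with $|\vec s_i|^2=m$. We use the unit vectors $V_i=\vec s_i/\sqrt m$ and put $e(m,N)=\min H/(Nm)$. This is constant for $m\ge N$, which defines $e(\infty,N)$.

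In a ground state with $m=\infty$ we have $\sum_jJ_{ij}V_j=H_iV_i$. Let $\Gamma_N(\lambda)$ be the fraction of eigenvalues of $A_{ij}=H_i\delta_{ij}-J_{ij}$ that are at most $\lambda$. "With high probability" refers to $N\to\infty$.

**Theorem 1.** *Assume $k\ge2$ and (2). Then $e(\infty,N)$ converges in probability to a constant $e_0$. For every $\zeta>0$ and every sufficiently large fixed $m$, with high probability*
$$m^{-1-\zeta}\le e(m,N)-e_0\le C/m .$$

**Theorem 2.** *Assume $k\ge2$ and (2). For every $\zeta>0$ and every sufficiently small fixed $\lambda>0$, with high probability*
$$\lambda^{3/2+\zeta}\le\Gamma_N(\lambda)\le\lambda^{3/2-\zeta}.$$

The upper bound in Theorem 1 is the known projection argument. Let $\Xi$ be an $m\times N$ Gaussian matrix with entries of variance $1/m$, and put $V_i'=\Xi V_i/|\Xi V_i|$. The part of $V_i'$ linear in $\Xi$ is $(\mathbb E|\Xi V_i|)\,\Xi V_i$. The orthogonal remainder has mean square $\operatorname{Var}|\Xi V_i|\le1/m$. Hence $|\mathbb E\,V_i'\cdot V_j'-V_i\cdot V_j|\le2/m$, and $e(m,N)\le e(\infty,N)+C/m$ with high probability.

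We work in the configuration model, which is simple with probability bounded away from zero. Put
$$M=\log^2m,\qquad \epsilon=e^{-M}.$$
From now on $|J|$ is replaced by $\min(|J|,M)$. With high probability this changes all energies per spin by $O(e^{-cM})$. Constants $c,C$ do not depend on $m$.

An event holds *typically* if it fails with probability at most $m^{-c}$ for some $c>0$. We write $Y\prec Y'$ if, for every $a>0$, typically $Y\le m^aY'$.

## III. Cavity method at zero temperature

### A. Solution on the tree

Consider the infinite $d$-regular tree. The *environment* $\omega$ consists of the moduli $|J|$ and an independent random numbering of the bonds at each site. All functions attached to sites or bonds are equivariant. We use the mass transport principle $\mathbb E\sum_jF(i,j)=\mathbb E\sum_jF(j,i)$ [14]. On a tree the signs of $J$ can be gauged away.

For a directed bond $e=(i\to j)$, let $\bar e$ be its reverse. Write $e'\to e$ if $e'=(l\to i)$ with $l\ne j$. The *branch* of $e$ is the component of $i$ after the bond is deleted.

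Given site variables $h_i$, put $Z=h-J$ and $G(\theta)=(Z+\theta)^{-1}$. Let $G^e(\theta)$ be the same resolvent on the branch, and $g_e(\theta)=G^e_{ii}(\theta)$. We omit the argument $\theta=0$ and put $b_i=1/G_{ii}$. Then
$$\frac1{g_e(\theta)}=h_i+\theta-\sum_{e'\to e}J_{e'}^2g_{e'}(\theta),\qquad \frac1{G_{ii}(\theta)}=h_i+\theta-\sum_jJ_{ij}^2g_{j\to i}(\theta). \tag{3}$$
The *cavity fields* of a configuration $U$ are $z_e(\theta)=J_e\,(U_i-J_eg_e(\theta)U_j)$. With $\eta=(Z+\theta)U$ they satisfy
$$z_e(\theta)=J_eg_e(\theta)\Big(\eta_i+\sum_{e'\to e}z_{e'}(\theta)\Big),\qquad \frac{U_i}{G_{ii}(\theta)}=\eta_i+\sum_jz_{j\to i}(\theta). \tag{4}$$
For finitely supported $U$ and any root $o$, completing squares gives
$$\langle U,ZU\rangle=b_oU_o^2+\sum_{e\text{ directed towards }o}\frac{z_e^2}{J_e^2g_e}. \tag{5}$$
The same computation shows that $Z\succeq0$ whenever there are numbers $g'_e>0$ with
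$$h_i\ge \frac1{g'_e}+\sum_{e'\to e}J_{e'}^2g'_{e'},\qquad h_i\ge\sum_jJ_{ij}^2g'_{j\to i}. \tag{6}$$

**Lemma 1.** *There is a function $h$ of $\omega$, with $0\le h\le dM+1$ and $Z\succeq0$, such that the $V^0_i=\sqrt\epsilon\,G\delta_i$ are unit vectors in $\ell^2$. The squared lengths $p_e$ of their cavity fields satisfy*
$$p_e=J_e^2g_e^2q_e\le J_e^2,\qquad q_e:=\epsilon+\sum_{e'\to e}p_{e'},\qquad b_i^2=\epsilon+\sum_jp_{j\to i}. \tag{7}$$
*Moreover $|J_e|g_e\le1$.*

*Proof.* Take $J>0$. Minimize $\mathbb E[h_i+\epsilon G_{ii}]$ subject to $Z\succeq0$. The quantity $G_{ii}=\sup_U(2U_i-\langle U,ZU\rangle)$ is convex and lower semicontinuous in $h$. A minimizing sequence is bounded in $L^1$, so by Komlós' theorem a subsequence has almost surely convergent Cesàro means. Fatou's lemma gives a minimizer.

Increasing $h$ on an arbitrary event and using mass transport gives $\epsilon\|G\delta_i\|^2\le1$. Define $q_e=\epsilon\|G^e\delta_i\|^2/g_e^2$ and $p_e=J_e^2g_e^2q_e$. Since $0\le G^e\le G$ entrywise, the first two relations in (7) hold. Also $g_eq_e\le\sqrt{q_e}\le CM$ and $b_i\ge\sqrt\epsilon$.

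For small $t>0$, the numbers defined by $1/g'_e=1/g_e-tq_e$ therefore satisfy (6) with $h-t\epsilon/2$ in place of $h$. Thus $Z$ has a gap, variations of both signs are allowed, and $\epsilon\|G\delta_i\|^2=1$. This is the last relation in (7). The equation $h_iV_i^0=\sqrt\epsilon\,\delta_i+\sum_jJ_{ij}V^0_j$ bounds $h$.

The cavity field of $V^0$ is $J_e\sqrt\epsilon\,G^e\delta_i$, so the fields on $e$ and $\bar e$ are orthogonal. With $\alpha_e=J_eg_e$ this reads $(1+\alpha_e\alpha_{\bar e})V_i^0\cdot V_j^0=\alpha_e+\alpha_{\bar e}$. Hence $(1-\alpha_e)(1-\alpha_{\bar e})\ge0$. Since $b_i>0$ gives $\alpha_e\alpha_{\bar e}<1$, we get $\alpha_e\le1$. ∎

We fix this $h$. It depends on the entire environment, so the $p_e$ entering a site are dependent. They do, however, have independent lower bounds.

**Lemma 2.** *There are variables $r_e\ge p_e^{-1/2}$, depending only on $|J_e|$ and the environment in the branch of $e$, with $\mathbb E\,r_e^s\le C_s$ for $0<s<1$.*

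*Proof.* The triangle inequality gives $\sqrt{p_e}\ge|J_e|(1-\alpha_e)$, while $\sqrt{p_e}=\alpha_e\sqrt{q_e}$. Therefore
$$p_e^{-1/2}\le|J_e|^{-1}+q_e^{-1/2}. \tag{8}$$
Let $e',e''$ be the first two bonds feeding $e$. Define $r_e$ as the decreasing limit of the iteration $r_e=|J_e|^{-1}+\min(\epsilon^{-1/2},\sqrt{r_{e'}r_{e''}/2})$, started at infinity. By (8) it dominates $p_e^{-1/2}$. Its $s$-th moment is finite and satisfies $\mathbb E r^s\le\mathbb E|J|^{-s}+2^{-s/2}\mathbb E r^s$. ∎

In particular, for $0<s<1$,
$$1/p_e\prec1,\qquad \mathbb P(b_i\le t)\le C_st^{3s},\qquad\mathbb E(q_eq_{\bar e})^{-s}\le C_s. \tag{9}$$

The solution defines a substochastic chain and a weight,
$$P_{ee'}=\frac{p_{e'}}{q_e}\quad(e'\to e),\qquad \pi_e=G_{ij}^2q_eq_{\bar e}=\frac{p_{\bar e}q_e}{b_i^2}=\frac{p_eq_{\bar e}}{b_j^2}.$$
We have $\pi_e\le p_e\le q_e$ and $\pi_eP_{ee'}=p_{\bar e}p_{e'}/b_i^2$. Mass transport gives
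$$\mathbb E[\pi\,PF]\le\mathbb E[\pi F]\qquad(F\ge0). \tag{10}$$

### B. From the tree to the graph

Call a function of $\omega$ *local* if it depends on a bounded neighbourhood, and on the moduli only through a finite partition of their range. It can be evaluated on the graph by passing to the universal cover. A kernel $K(i,j)$ depending on $\omega$ acts on configurations after multiplication by the product of the signs along the path from $i$ to $j$.

The next lemma is a variant of known norm bounds for random signings and lifts [15,16].

**Lemma 3.** *Let $K$ be a local kernel of finite range, possibly depending on extra labels independent of the signs. Suppose the kernel $|K|$ has norm at most $\Lambda$ on every labelled tree. With high probability, after deletion of $o(N)$ rows and columns, $K$ has norm at most $\Lambda+o(1)$ on the graph.*

*Proof.* Delete the sites within bounded distance of a cycle shorter than $c\log N$. For small $c$ there are $o(N)$ of them. Fix $\Lambda'>\Lambda$ and $p=\lceil\log^2N\rceil$. On the cover put $\mathcal G=\sum_n(|K||K|^T/\Lambda'^2)^n$. Averaging over signs gives
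$$\mathbb E\operatorname{tr}(KK^T)^p\le\Lambda'^{\,2p}\sum_\gamma\mathcal G(\gamma).$$
Here $\gamma$ runs over closed non-backtracking walks of length $O(p)$ that use each bond an even number of times and avoid the short cycles. The number $\mathcal G(\gamma)$ is the entry between the ends of a lift.

Let $\ell$ be the range of $|K||K|^T$. For any non-backtracking walk $\gamma$, let $\bar{\mathcal G}(\gamma)$ be the sum of the entries between the $\ell$-neighbourhoods of its ends. Decomposing at first passages gives $\mathcal G(\gamma_1\cdots\gamma_n)\le\prod_s\bar{\mathcal G}(\gamma_s)$. Since $\mathcal G$ is bounded, the sum of $\bar{\mathcal G}^2$ over walks from a given site is bounded.

The subgraph traced by $\gamma$ has $O(p)$ bonds and girth at least $c\log N$. By the Moore bound for irregular graphs [17], its cycle rank is $O(p\log p/\log N)$. It therefore splits into $n=O(p\log p/\log N)$ unbranched segments. Cutting out the first two traversals of each segment gives
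$$\mathcal G(\gamma)\le C^{2n+1}\prod_{\rm segments}\bar{\mathcal G}^2 .$$
There are $p^{O(n)}$ choices of shape and segment lengths, and summing over the embeddings of each costs at most $NC^n$. Within a given subgraph, $\gamma$ is determined by its positions every $(c/3)\log N$ steps. Altogether $\sum_\gamma\mathcal G(\gamma)\le Ne^{o(p)}$. Markov's inequality completes the proof. ∎

Two approximations let us apply this to nonlocal coefficients.

(a) A bounded nearest-neighbour form that is nonnegative on the tree is a bounded limit in probability of local forms that are nonnegative on *every* tree. Add a small constant to its diagonal, approximate its couplings and cavity functions locally, and choose the smallest diagonal allowed by (6). Apply Lemma 3 to a large constant minus the resulting form. This shows that the form is at least $-o(1)$ on the graph, outside $o(N)$ sites.

(b) Coefficients bounded by $g_e(\theta)$ or $|G_{ij}(\theta)|$, with $\theta>0$, have local approximations that obey the same bounds for the local approximants of $Z$. It suffices to clip them at the resolvents computed in a large finite ball.

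By (a), $-2e(\infty,N)\le\mathbb Eh+o(1)$. Conversely, truncating and normalizing the vectors $V_i^0$ gives trial states on the graph with
$$-2e\longrightarrow\mathbb Eh-\epsilon\,\mathbb EG_{ii}\ge\mathbb Eh-\sqrt\epsilon .$$
Since $m$ is arbitrary here, the limit $e_0$ of the untruncated model exists, and
$$-2e_0=\mathbb Eh+O(e^{-cM}). \tag{11}$$

## IV. Calculation of the eigenvalue density

Put $v_e=(g_e-g_e(\theta))/(g_e^2q_e)$ and $D(\theta)=\mathbb E[G_{ii}-G_{ii}(\theta)]$.

**Lemma 4.** *Uniformly for $m^{-3}\le\theta\le1$,*
$$v_e\ge cM^{-3/2}\sqrt\theta,\qquad\mathbb E[\pi_eg_eq_ev_e^2]\le\theta,\qquad D(\theta)=m^{o(1)}\sqrt\theta .$$

*Proof.* Let $u_e=(1/g_e(\theta)-1/g_e)/q_e$. By (3),
$$u_e=\theta/q_e+(Pv)_e,\qquad v_e=u_e/(1+g_eq_eu_e).$$
We have $u-v\ge gqv^2$ and $\pi\le q$. The second assertion now follows from (10).

Let $v_*$ be the essential infimum of $v$. We may assume $v_*\le\theta/(2\epsilon)$. Then $u_e\ge u_*:=v_*+\theta/(CM^2)$, and hence $v_*\ge u_*/(1+CMu_*)$. This forces $u_*^2\ge c\theta/M^3$, which gives the first assertion.

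By (3),
$$G_{ii}-G_{ii}(\theta)=G_{ii}G_{ii}(\theta)\Big(\theta+\sum_jp_{j\to i}v_{j\to i}\Big).$$
The lower bound on $D$ follows from $G_{ii}(\theta)\ge c/M$. For the upper bound, note that $\mathbb Eb_i^{-2}\le C$ by (9). For $e=(j\to i)$, use $b_i^2\ge p_e$ to get
$$\frac{(p_e/b_i^2)^2}{\pi_eg_eq_e}\le\frac1{g_eq_eq_{\bar e}}\le\frac{CM}{q_eq_{\bar e}} .$$
On the event that $q_eq_{\bar e}\ge\theta^4$ for all bonds at $i$, Cauchy-Schwarz and (9) bound the contribution to $D$ by $C_s\sqrt M\,\theta^{1/2-2(1-s)}$. On the complement, the bound $G_{ii}-G_{ii}(\theta)\le1/b_i$ gives a contribution $O(\theta)$. Let $s\uparrow1$. ∎

*Proof of Theorem 2.* Take $m=\lceil1/\lambda\rceil$, and let $\rho$ be the averaged spectral measure of $Z$ on the tree. Then
$$D(\theta)=\int\frac{\theta}{t(t+\theta)}\,\rho(dt).$$
This gives $\rho[0,\theta]\le2\theta D(\theta)\le m^{o(1)}\theta^{3/2}$.

For the lower bound fix a small $a>0$. The region $t>m^a\theta$ contributes at most $m^{-a/2+o(1)}\sqrt\theta$ to $D(\theta)$, by the bound just proved. The region $t<m^{-a}\theta$ contributes at most $2D(m^{-a}\theta)$. The rest therefore contributes at least $D(\theta)/2$, and
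$$\rho[0,m^a\theta]\ge m^{-a}\theta D(\theta)/2 .$$
Thus $\rho[0,t]=\lambda^{3/2+o(1)}$ for $\lambda/2\le t\le2\lambda$.

Let $Z'$ be a sufficiently close local approximant of $Z$, as in (a). Let $V$ be an $m=\infty$ ground state of the untruncated model. By (11), $\langle V,Z'V\rangle\le Ce^{-cM}N$. Positivity then gives $\sum_i|(Z'V)_i|^2\le Ce^{-cM}N$.

The off-diagonal entries of $A$ and $Z'$ differ by $O(e^{-cM}N)$ in total. Since $AV=0$ and $|V_i|=1$, the same holds for their diagonal entries. By local convergence, the eigenvalue distribution of $A$ is within Wasserstein distance $O(e^{-cM})$ of $\rho$ with high probability. This is smaller than any power of $\lambda$. ∎

## V. Structure of the condensate

Suppose that the lower bound of Theorem 1 fails for some $\zeta\in(0,1/2)$ and arbitrarily large $m$. Fix such an $m$, and apply an independent random gauge transformation to the couplings and the ground state.

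Lemma 3 and the graph estimates of Sec. VI hold with high probability, uniformly in the spin configuration. Only countably many choices of local coefficients are needed. We can therefore select a sequence of samples along which all these estimates hold, the lower bound fails, and the empirical distribution of neighbourhoods converges. The limit is a gauge invariant law of $(J,V)$ on the tree, with $|V_i|=1$.

A *field* $U$ is an equivariant function of these data with $\|U\|^2=\mathbb E|U_i|^2<\infty$. Fields are $L^2$ limits of bounded continuous functions of finite range, which can be evaluated on the graphs. By (a), every bounded nearest-neighbour form with coefficients determined by $\omega$ that is nonnegative on the tree is nonnegative on fields. In particular $Z$ is a nonnegative self-adjoint operator on fields. Write $\mathcal E(U)=\mathbb E\,U_i\cdot(ZU)_i$. Then
$$\mathcal E(V)\le\delta:=3m^{-1-\zeta}.$$

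For $m\times m$ matrices, $\|\cdot\|$ is the Frobenius norm. Put
$$Q_i^U=\mathbb E[U_iU_i^T|\omega],\qquad Q^U=\mathbb E\,Q_i^U,\qquad f^U_e=\mathbb E[z_ez_e^T|\omega]/p_e,$$
where $z_e$ is the cavity field of $U$. We abbreviate $Q=Q^V$ and $\Omega=\|Q\|$. Since $\operatorname{tr}Q=1$, we have $\Omega\ge m^{-1/2}$.

**Lemma 5.** *For every field $U$, $\ \mathbb E\,\pi\|f^U-Pf^U\|\le CM^{3/2}\|U\|\,\mathcal E(U)^{1/2}$.*

*Proof.* First let $U$ be scalar, and let $|\chi_e(\omega)|\le1$. The expression
$$\mathcal Q(U)=\sum_e\chi_e\pi_e\Big(\frac{z_e^2}{p_e}-\frac1{q_e}\sum_{e'\to e}z_{e'}^2\Big)$$
is a bounded nearest-neighbour form on the tree. By (4) and $\pi\le q$, it is a sum, with bounded coefficients, of terms $\eta_i^2$, $\eta_iz_{j\to i}$ and $z_{j\to i}z_{l\to i}$ with $j\ne l$.

Of two bonds entering a site, at least one points towards the root. Eq. (5) and $J^2g\le M$ therefore give
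$$\pm\mathcal Q\preceq CM^{3/2}(t+Z/t)\qquad\text{for all }t>0 .$$
This inequality transfers to fields. Optimizing $\chi$ and $t$ proves the scalar case.

For vector $U$, apply the scalar case to $U\cdot\mathsf g$ with $\mathsf g$ standard Gaussian, and use $\|S\|\le C\,\mathbb E|\mathsf g^TS\mathsf g|$ for symmetric $S$. ∎

**Lemma 6.** *Let $f_e\succeq0$ be a matrix function of $\omega$ with $\mathbb E\pi\|f\|<\infty$. Suppose $f\preceq Pf+\Delta$ and $\mathbb E\pi\|\Delta\|\le\tau$. For $T>0$ put $\Theta_e=f_e/(T^2+\|f_e\|^2)^{1/2}$.*

1. *$\mathbb E\,\pi_e\sum_{e'}P_{ee'}\|\Theta_{e'}-\Theta_e\|^2\le2\tau/T$.*
2. *If $T\ge m^a\tau$ with $a>0$ fixed, then typically $\|\Theta_e-\mathbb E\Theta\|\le m^{-c}$.*
3. *If $\|\mathbb E[1_{\mathcal A}f]\|\le\tau'$ for an event $\mathcal A$ of probability at least $1/2$, then $\|f\|\prec\tau+\tau'$.*

*Proof.* The convex function $\Phi(f)=(T^2+\|f\|^2)^{1/2}-T$ has gradient $\Theta$, which is $1/T$-Lipschitz. Hence
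$$\tfrac T2\|\Theta_{e'}-\Theta_e\|^2\le\Phi(f_{e'})-\Phi(f_e)-\langle\Theta_e,f_{e'}-f_e\rangle .$$
Average with $P$, giving the missing mass to the value $f=0$. Since $\Theta_e\succeq0$ and $\|\Theta_e\|\le1$, the average is at most $P\Phi-\Phi+\|\Delta\|$. Eq. (10) proves part 1.

For part 2, Eq. (9) and part 1 give $\mathbb E\|\Theta_{e'}-\Theta_e\|^2\le m^{-c}$. As $d\ge3$, all directed bonds at a site are connected by such pairs. An equivariant function of independent labels has nearest-neighbour correlation at most $2\sqrt k/d<1$ [18]. Applied to the entries of the site average of $\Theta$, this bounds the variance of $\Theta$ by $Cm^{-c}$.

For part 3 take $T=m^a(\tau+\tau')$. If $\|\mathbb E\Theta\|\ge1/2$, then typically $\langle\mathbb E\Theta,f\rangle\ge cT$. This scalar product is always nonnegative, so $\tau'\ge cT$, which is false. Thus $\|\mathbb E\Theta\|<1/2$, and typically $\|f\|\le T$. ∎

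Since $\mathbb E[pf^U]\preceq4M^2Q^U$, Lemmas 5 and 6 and Eq. (4) give
$$\|f_e^U\|+\|Q^U_i\|\prec\|Q^U\|+\|U\|\,\mathcal E(U)^{1/2}. \tag{12}$$
We next exclude the possibility that $\Omega$ comes from rare, weakly coupled regions.

**Lemma 7.** *We have $\mathbb E\|Q_i^V\|\le m^{o(1)}\Omega$. There is a constant matrix $\bar f\succeq0$, with $\|\bar f\|=m^{o(1)}\Omega$, such that typically $\|f_e^V-\bar f\|\le m^{-c}\Omega$.*

*Proof.* Write $f=f^V$ and $\tau=CM^{3/2}\sqrt\delta$. Let $T$ be the larger of $m^{\zeta/4}\tau$ and a median of $\|f\|$. By Lemma 6, $F=(\|f\|-2T)_+$ typically vanishes. Convexity gives $F\le PF+\|f-Pf\|$, so $\mathbb E\pi|F-PF|\le2\tau$ by (10). We claim that
$$\mathbb E\,\pi F\le C\tau\log m. \tag{13}$$

Call a site *regular* if all its bonds have $|J|\le C_0$ and all incoming $p_e$ are at least $1/C_0$. By (8), regularity of an interior site of a path follows from bounds on its couplings and on the $r_e$ of the side branches at that site and its two neighbours on the path. These sufficient conditions have finite range of dependence along the path, and probability close to one for large $C_0$. Take $L=C\log m$. By a union bound, outside an event of probability $m^{-2}$, at least half of the sites are regular on every path of length $L$ from a given bond.

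Give a trajectory $e_1,\dots,e_L$ of the chain the weight $\pi_{e_1}(\prod P)F_{e_L}$. The total mass is at least $\mathbb E\pi F-2L\tau$. Each one-time marginal is bounded by $\pi F$, up to mass $2L\tau$. Also $\pi F\le4M^2$. Counting visits to regular sites gives
$$\mathbb E\pi F\le C\,\mathbb E\big[1_{\rm reg}\max_jF_{j\to i}\big]+CL\tau .$$

At regular sites $F_{j\to i}\le C$. Apply part 1 of Lemma 6 to the scalar $F$ at each dyadic scale between $1/m$ and $C$. This yields
$$\mathbb E\big[1_{\rm reg}\max_jF_{j\to i}\big]\le4\,\mathbb E\big[1_{\rm reg}\min_jF_{j\to i}\big]+C\tau\log m .$$

Now put $w_{ij}=\pi_e(F_e+F_{\bar e})$. Up to an error $C\tau$ in $L^1$,
$$w_{ij}=\sum_{l\ne j}\frac{p_{j\to i}\,p_{l\to i}}{b_i^2}\,(F_{j\to i}+F_{l\to i}).$$
For the right-hand side, $\sum_jw_{ij}-2\max_jw_{ij}$ is nonnegative, and at regular sites it is at least $c\min_jF_{j\to i}$.

By the standard first moment bound, for every $\gamma>0$ all vertex sets $S$ of sufficiently small density in the random graph span at most $(1+\gamma)|S|$ bonds. This passes to events of $\omega$ by local approximation. Applied to the level sets of $\max_jw_{ij}$, it gives $\mathbb E\sum_jw_{ij}\le2(1+\gamma)\,\mathbb E\max_jw_{ij}$. Hence
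$$\mathbb E\big[1_{\rm reg}\min_jF_{j\to i}\big]\le C\gamma\,\mathbb E\pi F+C\tau .$$
Taking $\gamma$ small proves (13). Consequently $\mathbb E\pi\|f\|\le CM^2T$.

To remove the weight $\pi$, fix $a>0$ and expand $V_i$ by (4), stopping at each bond with $q_{\bar e}\ge m^{-a}$. The side branches along a path are independent. By Lemma 2 and (9), outside an event of probability $m^{-0.6}$ the expansion stops at bounded depth and all sites $l$ in it have $b_l\ge m^{-1/4}$.

The coefficient of $\eta_l$, or of a field entering $l$, is at most $1/b_l$. For a terminal bond $e$ entering $l$ we have $p_e/b_l^2\le m^a\pi_e$. Therefore
$$\Omega\le\mathbb E\|Q_i^V\|\le Cm^aM^2T+Cm^{1/2}M\delta+m^{-0.6}.$$
It follows that $T\ge m^{-o(1)}\Omega$, so $T$ is the median. Eq. (12) gives $T\le m^{o(1)}\Omega$. Finally, part 2 of Lemma 6 gives $\|\mathbb E\Theta\|=2^{-1/2}+o(1)$, and inverting the map $f\mapsto\Theta$ produces $\bar f$. ∎

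## VI. Independence of the cavity fields

Put $\kappa=m^{-\zeta/10}$, so that $\delta\le3\kappa^{10}\Omega^2$. Let $B=m^{a_0}$. In the factors $B^C$ below, the exponent $C$ does not depend on $a_0$. We fix $a_0>0$ so small that all these factors are at most $\kappa^{-1/10}$.

A random vector $W$ has *size* $t$ if typically $\|\mathbb E[WW^T|\omega]\|\le B^Ct$. Sums of $O(\log m)$ vectors of size $t$ have size $t$. If $W,W'$ have sizes $t,t'$ and are independent given $\omega$, then typically
$$\mathbb E\big[|W\cdot W'|\,\big|\,\omega\big]\le B^C\sqrt{tt'}. \tag{14}$$

### A. Cut fields

Call a site *good* if all $2d$ directed bonds at it satisfy $p_e\ge1/B$ and
$$\sqrt\theta/B\le1-g_e(\theta)/g_e\le B\sqrt\theta\qquad(m^{-3}\le\theta\le1). \tag{15}$$
By Lemma 4 at dyadic values of $\theta$, a site is typically good.

Let $\kappa^4\Omega^2\le\theta\le1$ and $\beta\le\kappa\sqrt\theta$. Remove each good site independently with probability $\beta$. Put $\xi_i=0$ at removed sites, $\xi_i=1/(1-\beta)$ at the other good sites, and $\xi_i=1$ elsewhere. For a field $U$ with $\eta=(Z+\theta)U$, define the *cut fields* by iterating
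$$X_e=\xi_iJ_eg_e(\theta)\Big(\eta_i+\sum_{e'\to e}X_{e'}\Big). \tag{16}$$
Define $X'_e$ in the same way with $\xi\xi'$, where $\xi'$ is an independent copy of $\xi$.

With $\theta^-=\theta/(4B^4)$, Eq. (15) gives
$$\xi_i\xi_i'\,g_e(\theta)\le g_e(\theta^-),\qquad \xi_i\,g_e(\theta)\le g_e(\theta^-). \tag{17}$$
The kernels in (16) are therefore dominated by $M|G^e(\theta^-)|$. The long-range part of this kernel has small norm by the Neumann series, so the iteration converges in $L^2$ by Lemma 3 and (b). Each path contains each $\xi_i$ at most once, and hence
$$\mathbb E_\xi X_e=z_e(\theta).$$
Cut fields entering a site from different neighbours use disjoint sets of the $\xi$.

**Lemma 8.** *Let $U$ consist of some components of $1(Z\le\theta)V$ or of $1(Z\le\theta/2)V$. Then $X_e-z_e(\theta)$ and $X'_e-z_e(\theta)$ have size $\kappa\Omega$.*

*Proof.* Let $p_eR_e$ be the second moment matrix of either difference, given $\omega$, and put $t=\sqrt\theta/(2B)$. Computing the variance over the $\xi$ in (16) gives
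$$R_e\preceq(1-t1_{i\text{ good}})(PR)_e+C\beta M^2(Q_i^U+Q_j^U)/p_e .$$
On the chosen components write $U=V-W$. Then $Q_i^U\preceq2Q_i^V+2Q_i^W$, with $Q^W\preceq Q$ and $\|W\|^2\le2\delta/\theta$. Thus $R\preceq2R^V+2R^W$, where $R^V,R^W$ solve the recursion with equality for the two sources.

Multiply by $\pi$ and use (10), taking norms first in the case of $R^V$. We obtain
$$\mathbb E[\pi1_{\rm good}\|R^V\|]\le B^C\kappa\,\mathbb E\|Q_i^V\|,\qquad\mathbb E[\pi1_{\rm good}R^W]\preceq B^C\kappa\,Q^W .$$
Lemma 7 bounds $R^V$. Part 3 of Lemma 6, with $\tau=C\beta M^2\delta/\theta\le\kappa\Omega$, bounds $R^W$. ∎

### B. Rewiring

At a site $i$, abbreviate $X_j=X_{j\to i}$. Let $\mathbb E^{(j)}$ denote expectation after all fields entering from the $j$-th neighbour have been replaced by a joint copy that is independent of the rest given $\omega$.

Different components $n$ may use different parameters $\theta_n$, with a common $\beta\le\kappa\min_n\sqrt{\theta_n}$.

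**Lemma 9.** *Let $\mathcal B=\sum_{j\ne l}w_{jl}X_j\cdot\tilde X_l$, or a difference of two such expressions. Here $X,\tilde X$ are cut fields, primed or not, with sources $\eta,\tilde\eta$. The coefficients $w_{jl}(\omega)$ are bounded by $B^C$ and vanish unless $i$ is good. Then*
$$\big|\,\mathbb E|\mathcal B|-\mathbb E^{(j)}|\mathcal B|\,\big|\le\frac{B^C}\beta\sum_n\frac{\|\eta_n\|\,\|\tilde\eta_n\|}{\theta_n}.$$

*Proof.* Truncate (16) at finite depth. Approximate the sources by bounded functions of finite range, and the coefficients by local ones, preserving (17) as in (b). It suffices to prove the bound for these approximations, on the graphs.

The *type* of a bond is its labelled neighbourhood in the cover, up to a large depth. It includes the discretized moduli, the numbering, and the labels defining $\xi,\xi'$. It does not include signs or spins.

Consider the $j$-th bonds of removed sites whose other end is not removed. At the remaining removed sites $X_j=0$. Pair these bonds uniformly at random within each type. To *switch* a pair means to exchange their far ends, with the couplings travelling along. Switching preserves all types, by induction on the depth, as in Ref. [19]. It therefore preserves the law of the labelled graph.

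No path in (16) crosses a removed site. So for *fixed* sources, switching only exchanges the two incoming fields $X_j$ and changes no other incoming field at a removed site.

Let $D_p$ be the sum of $|\mathcal B|$ at the two sites of the pair $p$, minus the same sum after switching. Choose a reference position for each pair by a fair coin. Then $D_p=\varepsilon_pD_p^0$, where the signs $\varepsilon_p$ are uniform and independent of each other and of the reference graph. The reference graph and its fully switched version both have the original law.

We bound $\sup|\sum_p\varepsilon_pD_p^0|$ over all sources with the given bounds on their entries and component norms. Each $D_p^0$ has four terms. The contraction principle [20] states that
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_p\varepsilon_p|t_p|\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_p\varepsilon_pt_p\Big| .$$
It reduces each of the four terms to a bilinear form $\sum_n\langle\eta_n,K_n\tilde\eta_n\rangle$.

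The kernel $K_n$ is supported on paths containing exactly one removed site $i$. On the cover,
$$G_{uu'}=G^{j\to i}_{uj}J_{ji}\,G_{ii}\,J_{il}\,G^{l\to i}_{lu'}$$
at any spectral parameter, and $G_{ii}(\theta_n^-)\ge c/M$. By (17), $|K_n|\le B^C|G(\theta_n^-)|$ entrywise. Lemma 3 gives $K_n$ norm at most $B^C/\theta_n$.

This bounds the expected supremum by $NB^C\sum_n\|\eta_n\|\|\tilde\eta_n\|/\theta_n+o(N)$. By bounded differences the same bound holds with high probability.

The actual sources do not depend on the removed sites or on the pairing. For them, $N^{-1}\sum_pD_p$ converges to $\beta$ times the difference between $\mathbb E|\mathcal B|$ and its value after resampling $X_j$ within its type. Refining the types gives conditioning on $\omega$ and the removal labels, by martingale convergence. The two sides use independent removal labels, so averaging over them gives $\mathbb E^{(j)}$. Finally remove the approximations. ∎

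### C. The low-energy part of the state

Rotate the spins so that $Q$ is diagonal, with entries $\sigma_n$. Let $\theta_n$ be the smallest power of two that is at least $\kappa^4(\sigma_n+\Omega^2)$. Put
$$U_n=1(Z\le\theta_n)V_n,\qquad\beta=\kappa^3\Omega. \tag{18}$$
Then $\|\eta_n\|^2\le4\theta_n^2\sigma_n$ and $\sum_n\theta_n\sigma_n\le4\kappa^4\Omega^2$. From now on $X,X'$ are the cut fields of this $U$, and $z$ denotes the cavity fields of $V$ at $\theta=0$.

Let $W$ consist of components with $\theta_n\le\theta$ of a spectral part of $V$ lying above $\theta/2$. Since $Q^W$ is dominated by the corresponding block of $Q$,
$$\|W\|^2\le2\delta/\theta,\qquad\|Q^W\|^2\le\kappa^{-4}\theta\,\|W\|^2\le6\kappa^6\Omega^2. \tag{19}$$
Group the components according to the $O(\log m)$ values of $\theta_n$. Lemma 8 and Eqs. (12), (15) and (19) show that
$$z_e\text{ has size }\Omega,\qquad X_e-z_e\text{ and }X'_e-z_e\text{ have size }\kappa\Omega. \tag{20}$$

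Call a quadratic form *negligible* if it has the form
$$\mathcal N(u)=u^TRu+m^{-c}\Omega^2|u|^2,\qquad R=R(\omega)\succeq0,\quad\|R\|\le m^{-c}\Omega .$$

**Lemma 10.** *Typically there is a negligible form $\mathcal N$ such that, for all $u\in\mathbb R^m$, all $j$ and all $|w_l|\le1$,*
$$\Big|\operatorname{Cov}\big(e^{{\rm i}w_ju\cdot z_j},\,e^{{\rm i}u\cdot\sum_{l\ne j}w_lz_l}\,\big|\,\omega\big)\Big|\le\mathcal N(u).$$

*Proof.* Put
$$\mathcal M(u)=u^T\Big(Q+\Omega^2I+\sum_l\mathbb E[X_lX_l^T+z_lz_l^T|\omega]\Big)u .$$
Suppose first that $\mathcal M(u)=1$. Let $S=w_ju\cdot X_j$ and $S'=u\cdot\sum_{l\ne j}w_lX_l$. Let $\phi,\psi$ be 1-Lipschitz functions that vanish at $0$ and are constant on each half-line outside $[-m,m]$. Allow all these choices to depend on $\omega$. We claim that
$$\mathbb E\big[1_{\rm good}\operatorname{Cov}(\phi(S),\psi(S')|\omega)\big]\le B^C\sqrt\kappa. \tag{21}$$

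Split $\phi=\sum_t\phi_t$, over $t=1,2,4,\dots$, by restricting its derivative to $t\le|s|<2t$. For $t=1$ use $|s|<2$. Split $\psi$ in the same way. There are $O(\log^2m)$ pairs $\phi_t,\psi_{t'}$, and by symmetry of the argument we may take $t\le t'$.

Add independent Gaussian noise to each entry of $\eta_n$, with variance
$$B^{-C}\kappa^2t^2(\sigma_n+\Omega^2)\sqrt{\theta_n}.$$
At good sites, convexity of $g_e$ and (15) give $\|G^e(\theta_n^-)\delta\|^2=-g_e'(\theta_n^-)\le B^C\theta_n^{-1/2}$. So the noise in $S$ and $S'$ has variance at most $\kappa^2t^2$. By Chebyshev's inequality, $\phi_t(S)$ and $\psi_{t'}(S')$ have conditional $L^2$ norm $O(1)$, and the noise changes them by $O(\kappa)$ in that norm.

The relative entropy per site of the noisy source, with respect to the pure noise, is at most
$$\mathcal K=B^C\kappa^4t^{-2}\sum_n\sigma_n\sqrt{\sigma_n+\Omega^2}\le B^C\kappa\beta/t^2 .$$

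Use the approximations and pairing of Lemma 9. For a pair of sites $1,2$ put
$$D_p=\big(\phi_t(S_1)-\phi_t(S_2)\big)\big(\psi_{t'}(S_1')-\psi_{t'}(S_2')\big).$$
This changes sign under switching. For fixed sources and $s>0$, the exponential of $s\sum_pD_p-\frac{s^2}2\sum_pD_p^2$ therefore has mean at most one over the $\varepsilon_p$.

Integrate over the pure noise, and apply Markov's inequality and the variational formula for relative entropy. This is the PAC-Bayes argument [21]. With high probability, simultaneously for all sources,
$$s\sum_p\overline{D_p}-\frac{s^2}2\sum_p\overline{D_p^2}\le\text{relative entropy}+\log N,$$
where the bar averages the added noise.

For the actual source, the mean of $D_p$ is twice the covariance of the noisy variables, and the mean of $D_p^2$ is at most $Ct^2$. Optimizing $s$ bounds the averaged covariance by $Ct\sqrt{\mathcal K/\beta}\le B^C\sqrt\kappa$. This proves (21).

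By Markov's inequality, typically the supremum of the covariance over all the choices is at most $\kappa^{1/4}$. The true fields satisfy $|u\cdot\sum_lw_lz_l|\le m$ when $\mathcal M(u)=1$. By rescaling, we may therefore use $\sin$ and $\cos-1$ at every frequency.

Let $R$ be the sum of the conditional second moment matrices of the $X_l-z_l$. Replacing $X$ by $z$ costs at most $C(\mathcal M(u)\,u^TRu)^{1/2}$. The total bound is at most
$$C\kappa^{1/4}\mathcal M(u)+C\kappa^{-1/2}u^TRu,$$
which is negligible by (20). ∎

## VII. Calculation of the ground state energy

We now obtain incompatible bounds on one scalar product. At a site $i$ put
$$w_j=\frac1{b_i+2J_{ij}^2g_{j\to i}},\qquad\mathcal O(z)=\sum_{j\ne l}w_j\,z_j\cdot z_l,\qquad v=\sum_{l\ge2}(w_1+w_l)z_l .$$
Then $\mathcal O(z)=z_1\cdot v+(\text{terms without }z_1)$, and $c/M\le w_j\le1/b_i$. Let $\mathcal A$ be a typical event of $\omega$ on which $i$ is good and the bounds of Sec. VI hold. We may shrink it by $O(\log m)$ further typical conditions.

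### A. Upper bound from the spin length

Let $Y=ZV$, $\gamma_j=J_{ij}^2g_{j\to i}$ and $o_j=z_j\cdot(Y_i+\sum_{l\ne j}z_l)$. We have $J_{ij}V_j=z_j+\gamma_jV_i$. The conditions $|V_i|=|V_j|=1$ and Eq. (4) give
$$z_j\cdot V_i=w_j\,(J_{ij}^2-\gamma_j^2+o_j).$$
Sum over $j$, and subtract the same identity for $V^0$, for which $o_j=0$. The result is
$$\sum_jw_jo_j=\epsilon/b_i-Y_i\cdot V_i .$$
Since $\|Y\|^2\le CM\delta$,
$$\mathbb E\,1_{\mathcal A}|\mathcal O(z)|\le B^C\sqrt\delta. \tag{22}$$

We next show, with $\bar X=\mathbb E_\xi X$ and $j\ne l$, that
$$\mathbb E\,1_{\mathcal A}|z_j\cdot z_l-\bar X_j\cdot\bar X_l|\le B^C\sqrt\kappa\,\Omega. \tag{23}$$
By (15), replacing $\bar X$ by the cavity field of $U$ at $\theta=0$ costs at most $B^C\kappa^2\Omega$. The part $1(Z>1)V$ costs at most $B^C\sqrt\delta$.

What remains is a sum of $O(\log m)$ products $z_j^W\cdot z_l^{\tilde W}$, or the same with $j,l$ exchanged. For a dyadic $\theta\le1$, the field $W$ consists of the components of $1(\theta/2<Z\le\theta)V$ with $\theta_n<\theta$. The field $\tilde W$ consists of the same components of $1(Z\le\theta)V$ or $1(Z\le\theta/2)V$.

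For such a term use the parameter $\theta$ and the removal rate $\kappa\sqrt\theta$. Changing the cavity parameter from $0$ to $\theta$ costs $B^C\sqrt\theta\,\|W\|\le B^C\sqrt\delta$. By Jensen's inequality over $\xi$, it then suffices to bound the scalar product of the two cut fields.

The error in Lemma 9 is at most $B^C\sqrt\delta/\kappa$. By Lemma 8, (12) and (19), the two cut fields have sizes $\kappa\Omega$ and $\Omega$. Eq. (14) bounds their resampled product by $B^C\sqrt\kappa\,\Omega$. This proves (23).

Now return to the choice (18). The error in Lemma 9 is at most
$$B^C\beta^{-1}\sum_n\theta_n\sigma_n\le B^C\kappa\Omega .$$
Averaging $X'_j\cdot X'_l-X_j\cdot X_l$ over $\xi$ gives a copy of $X_j\cdot X_l-\bar X_j\cdot\bar X_l$, built from $\xi'$. Jensen's inequality, Lemma 9, (14) and (20) therefore give
$$\mathbb E\,1_{\mathcal A}|X_j\cdot X_l-\bar X_j\cdot\bar X_l|\le B^C\sqrt\kappa\,\Omega .$$
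Together with (22) and (23), this bounds $\mathbb E\,1_{\mathcal A}|\mathcal O(X)|$ by $B^C\sqrt\kappa\,\Omega$.

Lemma 9 gives the same bound under $\mathbb E^{(1)}$. Under that law we can replace $X$ by $z$ in the terms containing $X_1$, by (14) and (20). The resampled field is symmetric, by gauge invariance, so the terms without it can be dropped. We conclude that
$$\mathbb E^{(1)}1_{\mathcal A}|z_1\cdot v|\le B^C\sqrt\kappa\,\Omega\le m^{-c}\Omega. \tag{24}$$

### B. Lower bound from the dimension

Let $\chi_e(u)=\mathbb E[\cos(u\cdot z_e/\sqrt{p_e})|\omega]$. By symmetry this is the characteristic function of $z_e/\sqrt{p_e}$.

In (4), the source $Y_i$ changes $\chi_e$ by a negligible form. This follows from $|\cos(s+t)-\cos s|\le|t|(|s|+|t|)$ and $\|Y\|^2\le CM\delta$. Repeated use of Lemma 10 shows that typically, for all $u$,
$$|\chi_e(u)|\le\prod_{e'\to e}\big|\chi_{e'}(\sqrt{P_{ee'}}\,u)\big|+\mathcal N_e(u). \tag{25}$$

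Call a bond *admissible* if (25) and the bound of Lemma 7 hold there, $p_e\ge1/m$, and $\epsilon/q_e\le1/m$. Iterate (25) for $L=\lceil m^a\rceil$ generations with $a>0$ small, bounding the factors at other bonds by one. The accumulated error is at most $L$ times a negligible form, and hence is negligible.

Let $p_\gamma$ be the probability of a trajectory of the chain $P$. We claim that, for all but an $o(1)$ fraction of starting environments, the admissible trajectories with $p_\gamma\le m^{-10}$ have total probability at least $1/2$. By (10), meeting a bond that is not admissible has $\pi$-weighted probability at most $LM^2m^{-c}$. By (9) and (10), all but an $o(1)$ fraction of the steps have $\max_{e'}P_{ee'}\le1-m^{-a/2}$. This proves the claim.

For $|u|\le m$, the argument of the cosine at the end of such a trajectory is at most one. Using $\cos s\le1-s^2/3$ and Lemma 7, we obtain
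$$|\chi_e(u)|\le\exp(-u^T\bar fu/6)+\mathcal N_e(u) \tag{26}$$
with probability $1-o(1)$, for a new negligible form. For $|u|>m$ this is trivial.

Put $t=m^{a'}/\|\bar f\|$, with $a'>0$ smaller than a tenth of the exponents in (24) and in the negligible forms. Work on environments in $\mathcal A$ where (26) holds for the first two incoming bonds, and where the incoming $p_j$ and the $w_j$ lie between $m^{-a'/4}$ and $m^{a'/4}$. These have probability $1-o(1)$.

Apply (26) to $z_1$, with $v$ fixed. The negligible form contributes $o(1)$, because $\|\mathbb E[vv^T|\omega]\|\le m^{a'}\Omega$ and $|v|\le m^{a'}$. With $\mathsf g$ standard Gaussian,
$$\mathbb E^{(1)}[\cos(tz_1\cdot v)|\omega]\le\mathbb E\Big[\cos\big(t\sqrt{p_1/3}\;v\cdot\bar f^{1/2}\mathsf g\big)\Big|\,\omega\Big]+o(1).$$
Use Lemma 10 to separate $z_2$ from the rest of $v$, and apply (26) to $z_2$. The right-hand side is at most
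$$\mathbb E\exp\Big(-\frac{\mathsf g^T\bar f^2\mathsf g}{18\|\bar f\|^2}\Big)+o(1)\le1-c .$$
The last inequality holds because $\mathsf g^T\bar f^2\mathsf g/\|\bar f\|^2$ is nonnegative, with mean one and second moment at most three.

Since $1-\cos s\le|s|$, we get
$$\mathbb E^{(1)}1_{\mathcal A}|z_1\cdot v|\ge c/t=m^{-a'-o(1)}\Omega .$$
This contradicts (24) for large $m$, and proves Theorem 1. ∎

## VIII. Scaling relations

Theorems 1 and 2 give $x=1$ and $\nu=1/2$, with $\nu$ read from the integrated density. They cover both coupling distributions of Ref. [4]. The values of $\nu$ and $x$ reported there are therefore not the asymptotic exponents.

If the scaling laws (1) hold, it follows that $\mu=y=2/5$ for every $k\ge2$. In particular, an asymptotic value $\mu<2/5$, such as the measured values $0.352$ to $0.377$, would violate the first law. We have not proved (1). Our estimates take $N\to\infty$ at fixed $m$ or $\lambda$, and do not determine $\mu$ or $y$.

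## IX. Conclusion

We have determined the two infinite-volume exponents of the $m$-component spin glass on a Bethe lattice, for $k\ge2$ and symmetric couplings satisfying (2). Both take their fully connected values. The square-root edge comes from the leading nonlinear term of the cavity recursion. The energy gap comes from the conflict between fixed spin length and nearly independent cavity fields.

The proofs leave factors $m^{o(1)}$ and $\lambda^{o(1)}$, so the amplitudes remain open. They rely on the tree structure and do not apply to finite-dimensional lattices.
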